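# Lazy Elastic Net Regularization from a Single Running Product

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the constant-time delayed updates of Lipton and Elkan for elastic net regularization. After the constant $\lambda_1/\lambda_2$ is added to the magnitude of a weight, each regularization step becomes a multiplication followed by a fixed floor. Any number of steps, with any learning rates, therefore amounts to one multiplication and one floor. The proof expands no nested updates, and it shows that the second of the two original dynamic programming tables is redundant. It covers both stochastic gradient descent (SGD) and forward backward splitting (FoBoS). The printed SGD formula has a missing factor and a shifted index, and we prove it with both corrected.

## 1 Introduction

A text classifier may have hundreds of thousands of weights, of which a single document involves only a few. The loss gradient affects just those few, but a regularizer shrinks every nonzero weight at every step. To keep training fast, one postpones the shrinkage of a weight until its value is needed. This calls for a formula that performs many postponed steps at once.

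Lipton and Elkan [7] give such formulas for the elastic net with a varying learning rate. Their proofs expand the composition of all the postponed steps into a sum of products, rewrite the products as ratios from one table, and collect the sum in a second table. They carry out this calculation once for SGD and again for FoBoS.

We replace the calculation with one observation. Apart from clipping at zero, each step acts on the magnitude of a weight as an affine map, and all these maps have the same fixed point, $-\lambda_1/\lambda_2$. When magnitudes are measured from that point, there is no sum to collect. The FoBoS formula then follows by substituting a different learning rate.

## 2 Background and Definitions

We follow a single weight of a linear model, and write $w^{(t)}$ for its value at time $t$. A feature is *absent* from an example if its value there is zero. In that case the loss contributes nothing to the update of its weight. We write $[x]_+=\max\{x,0\}$ and take $\operatorname{sgn}(0)=0$.

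### 2.1 Regularization

The elastic net [12] charges each weight the penalty $\lambda_1|w|+\frac{\lambda_2}{2}w^2$, where $\lambda_1,\lambda_2\ge0$. When $\lambda_2>0$, we set $c=\lambda_1/\lambda_2$. Completing the square gives

$$
\lambda_1|w|+\frac{\lambda_2}{2}w^2=\frac{\lambda_2}{2}\left(|w|+c\right)^2-\frac{\lambda_2}{2}c^2 .
$$

Up to a constant, this is an $\ell_2^2$ penalty on $|w|+c$, which suggests the variable to use in the proof.

### 2.2 Stochastic Gradient Descent

Let $\eta^{(0)},\eta^{(1)},\ldots$ be nonnegative learning rates, not necessarily decreasing. For an absent feature, the SGD step of [7] is

$$
w^{(t+1)}=\operatorname{sgn}(w^{(t)})\left[a_t|w^{(t)}|-\eta^{(t)}\lambda_1\right]_+,
\qquad a_t=1-\eta^{(t)}\lambda_2 . \tag{1}
$$

For SGD we assume $\eta^{(t)}\lambda_2<1$ for all $t$, so that $0<a_t\le1$. This is equivalent to positivity of all the products $a_0\cdots a_t$, which [7] also uses.

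### 2.3 Forward Backward Splitting

FoBoS [3] applies the penalty through a proximal step. For an absent feature, that step is

$$
w^{(t+1)}=\operatorname{sgn}(w^{(t)})\left[\frac{|w^{(t)}|-\eta^{(t)}\lambda_1}{1+\eta^{(t)}\lambda_2}\right]_+ . \tag{2}
$$

Here the learning rates need no upper bound.

## 3 Lazy Updates

Suppose a weight was current at time $\psi\ge0$ and is next needed at time $k\ge\psi$, its feature having been absent for $\psi\le t<k$. A *constant-time lazy update* computes $w^{(k)}$ from $w^{(\psi)}$ with $O(1)$ arithmetic operations. It may consult tables shared by all the weights, provided that extending them costs $O(1)$ operations per training step.

For SGD, the two tables are

$$
P(t)=a_tP(t-1),\qquad B(t)=B(t-1)+\frac{\eta^{(t)}}{P(t)}, \tag{3}
$$

starting from $P(-1)=1$ and $B(-1)=0$.

## 4 Prior Work

Delayed regularization goes back to Carpenter [2], to Langford, Li and Zhang [5], and to Duchi and Singer [3]. For the $\ell_1$ penalty it rests on the fact that successive thresholds add. For the $\ell_2^2$ penalty it is standard to keep one running scale factor for the whole weight vector [1, 9].

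The results proved below are Theorems 1 and 2 of Lipton and Elkan [7], whose proofs are the only written ones we know for varying learning rates. Their Theorem 2 is correct as printed, but their Theorem 1 needs two repairs. First, its statement omits a factor $\lambda_1$ that does appear at the end of its proof. Second, its definition of $B$ divides by $P(t-1)$ where Equation (3) divides by $P(t)$. Section 7 gives a counterexample to the printed version. Both of their proofs also move the clipping at zero outside the composition without comment. That step is valid, and our proof includes its justification.

The F10-SGD method [8] combines a running scale factor with the cumulative $\ell_1$ penalty of Tsuruoka, Tsujii and Ananiadou [10]. Its accumulator is indexed as in Equation (3). Rescaling and then adding thresholds gives another route to the two-table formula, but that route still rests on a weighted sum over the postponed steps.

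The closest precedent for our argument is the work of Zhang and Xiao [11, Section 6]. They derive delayed $\ell_2^2$ and elastic net updates for a primal-dual method, using the textbook device of centering an affine recursion at its fixed point. Their step size is fixed, and their recursion has an extra drift term. Konečný et al. [4] treat $\ell_1$ and $\ell_2^2$ separately in a similar setting. We claim no novelty for centering itself. Our observation is that here one center serves for every learning rate and for both methods, and that clipping becomes a fixed floor.

## 5 Constant-Time Elastic Net Updates for SGD

We state the update both in the two-table form of [7] and in the shorter form that the proof produces.

**Theorem 1.** *Applying Equation (1) at times $\psi,\ldots,k-1$ yields*

$$
w^{(k)}=\operatorname{sgn}(w^{(\psi)})\Big[\,r\,|w^{(\psi)}|-\lambda_1P(k-1)\big(B(k-1)-B(\psi-1)\big)\Big]_+, \tag{4}
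$$

*where $r=P(k-1)/P(\psi-1)$. If $\lambda_2>0$, this is the same as*

$$
w^{(k)}=\operatorname{sgn}(w^{(\psi)})\Big[\,r\big(|w^{(\psi)}|+c\big)-c\,\Big]_+ . \tag{5}
$$

*Proof.* No step reverses a sign or moves a weight away from zero, so only magnitudes need checking. Let $\lambda_2>0$ and put $z_t=|w^{(t)}|+c$. Since

$$
\eta^{(t)}\lambda_1=c-a_tc, \tag{6}
$$

Equation (1) gives

$$
z_{t+1}=\max\{a_tz_t,\;c\}.
$$

Because $0<a_t\le1$, we have $\max\{a_t\max\{x,c\},\,c\}=\max\{a_tx,\,c\}$ for every $x$. Thus only the last floor matters, and $z_k=\max\{r z_\psi,\,c\}$. Subtracting $c$ proves (5).

To obtain (4), divide (6) by $P(t)$. The right side becomes $c/P(t)-c/P(t-1)$, which telescopes to give

$$
\lambda_1B(t)=\frac{c}{P(t)}-c .
$$

Hence the term subtracted in (4) is $c-rc$, as it is in (5).

Finally, hold $w^{(\psi)}$, $\lambda_1$ and the learning rates fixed, and let $\lambda_2\downarrow0$. The left side of (4) is continuous in $\lambda_2$, as it comes from finitely many continuous steps. So is the right side, as each $P(t)$ tends to $1$. Therefore (4) also holds at $\lambda_2=0$. $\square$

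Each formula uses a fixed number of table entries, and Equation (3) produces each new entry in $O(1)$ operations. Both are therefore constant-time lazy updates. Setting $\lambda_2=0$ in (4) recovers the $\ell_1$ update, and setting $\lambda_1=0$ recovers the $\ell_2^2$ update of [7, Lemma 1]. Neither was used in the proof.

## 6 Elastic Net Updates for Forward Backward Splitting

A FoBoS regularization step is an SGD regularization step at a smaller learning rate, so no second derivation is needed.

**Theorem 2.** *Let $\Phi(-1)=1$ and $\beta(-1)=0$, and define*

$$
\Phi(t)=\frac{\Phi(t-1)}{1+\eta^{(t)}\lambda_2},\qquad
\beta(t)=\beta(t-1)+\frac{\eta^{(t)}}{\Phi(t-1)} .
$$

*Applying Equation (2) at times $\psi,\ldots,k-1$ yields*

$$
w^{(k)}=\operatorname{sgn}(w^{(\psi)})\Big[\,r\,|w^{(\psi)}|-\lambda_1\Phi(k-1)\big(\beta(k-1)-\beta(\psi-1)\big)\Big]_+,
$$

*where $r=\Phi(k-1)/\Phi(\psi-1)$. If $\lambda_2>0$, Equation (5) also holds with this $r$.*

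*Proof.* Put $\hat\eta^{(t)}=\eta^{(t)}/(1+\eta^{(t)}\lambda_2)$. Then $1-\hat\eta^{(t)}\lambda_2=1/(1+\eta^{(t)}\lambda_2)>0$, and Equation (2) is Equation (1) with rate $\hat\eta^{(t)}$. For these rates $P=\Phi$. Also $B=\beta$, because $\hat\eta^{(t)}/\Phi(t)=\eta^{(t)}/\Phi(t-1)$. Now apply Theorem 1. $\square$

## 7 A Worked Example

A hand calculation illustrates Equation (5) and shows why the printed SGD formula must be changed. Take $\lambda_1=\lambda_2=1$, $\eta^{(t)}=1/(t+2)$, $\psi=0$ and $w^{(0)}=7/2$. Then $c=1$ and $r=1/(k+1)$, so Equation (5) reads

$$
w^{(k)}=\left[\frac{9}{2(k+1)}-1\right]_+ .
$$

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Equation (1), step by step | $5/4$ | $1/2$ | $1/8$ | $0$ |
| Equations (4) and (5) | $5/4$ | $1/2$ | $1/8$ | $0$ |
| Theorem 1 of [7], as printed | $3/2$ | $7/9$ | $19/48$ | $47/300$ |

*Table 1: Exact values of $w^{(k)}$ given by each rule.*

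Since $\lambda_1=1$ here, the discrepancy comes entirely from the index in $B$. The factor $\lambda_1$ must be restored as well, because without it the formula would not depend on $\lambda_1$ at all.

## 8 Discussion

While a feature is absent, elastic net regularization is $\ell_2^2$ decay of $|w|+c$, stopped at $c$. This fact proves both theorems, and it shows that for $\lambda_2>0$ the running product kept for $\ell_2^2$ regularization is the only table required. These are statements about exact arithmetic. In floating point, Equation (5) can lose precision when $c$ is much larger than $|w|$.

A second table is useful when the ratio $\lambda_1/\lambda_2$ changes during training, since the steps then have no common fixed point. The floor argument adapts to this case. Suppose $m_\psi\ge0$ and $m_{t+1}=[a_tm_t-b_t]_+$, with arbitrary $a_t>0$ and $b_t\ge0$. Put

$$
C(t)=\sum_{\tau=0}^{t}\frac{b_\tau}{P(\tau)},\qquad h_t=\frac{m_t}{P(t-1)}+C(t-1).
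$$

Then $h_{t+1}=\max\{h_t,C(t)\}$. Since $C$ is nondecreasing, $h_k=\max\{h_\psi,C(k-1)\}$. Solving for $m_k$ gives the magnitude in Equation (4), with $C$ in place of $\lambda_1B$. This is the classical running-maximum solution of Lindley's queueing recursion [6], applied after rescaling. It also proves the case $\lambda_2=0$ without a limit.
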